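\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bsigma}{\boldsymbol{\sigma}}
\newcommand{\bomega}{\boldsymbol{\omega}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bOmega}{\boldsymbol{\Omega}}
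\newcommand{\E}{\operatorname{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\av}[1]{\langle #1\rangle}
\renewcommand{\qedsymbol}{$\blacksquare$}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Short Proof for High-Dimensional Time-Varying\\ Coefficient Estimation in Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short and self-contained proof of the convergence rate of the thresholded debiased Dantzig (TED) estimator, which Kim, Oh, and Shin proposed for the integrated coefficient of a high-dimensional regression between It\^o diffusions.
Their analysis compares each local estimator with the coefficient at the start of its window, and so it must track the movement of the coefficient inside the window.
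We compare the estimator with the window average instead.
This average satisfies the Dantzig constraint however the coefficient moves, and the averages add up to an integral with no Riemann sum error.
After debiasing, the whole first-order error in each coordinate is the error of one realized covariance.
The proof then needs only an elementary tail bound and a two-line $\ell_1$ inequality.
It also removes the sparsity assumption on the drift and volatility of the coefficient, as well as one of the three terms in the original rate.
\end{abstract}

\section{Introduction}\label{SEC-1}

In high-frequency finance, the exposure of an asset to a risk factor changes over time, and a natural summary of it is the time integral of the regression coefficient.
When there are few factors, this integral can be estimated by adding up regressions over short windows \citep{mykland2009,ait2020}.
When the factors outnumber the observations in a window, each regression has to be regularized, and the resulting biases do not average out.

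To solve this problem, \citet{kos} introduced the thresholded debiased Dantzig (TED) estimator.
It runs the Dantzig selector \citep{candes2007} on each window, corrects the bias with the CLIME estimator of the inverse covariance matrix \citep{cai2011}, sums over the windows, and thresholds the sum.
Their main result, stated in their Theorems 3 and 4, gives the max norm rate before thresholding and the $\ell_1$ rate after it.
Under exact sparsity, both rates are $n^{-1/2}$ up to logarithmic and sparsity factors.
Later papers adapted the construction to heavy tails \citep{shin2023} and to noisy covariates with a factor structure \citep{shin2024}, and \citet{kolokolov2026} replaced the windows by a global spline fit.
These papers study other estimators, and the original proof is the only one we know for TED.

That proof measures each local estimator against the coefficient at the left end of its window.
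The movement of the coefficient then acts as an extra regression error.
Its product with the covariates is expanded by It\^o's formula into six terms, which are bounded with the help of an $\ell_1$ modulus of continuity for the coefficient and a truncation argument.
When the windows are added up, three more sums need concentration bounds: the residual noise, the largest of the six terms, and the Riemann sum error.

In this paper, we show that this analysis can be avoided by measuring each local estimator against the \emph{window average} of the coefficient.
First, the average is feasible for the Dantzig program whether or not the coefficient is regular in time.
It need not be sparse, but its $\ell_1$ norm is at most that of some point on the coefficient path, and this is all that we need.
Second, the last two of the three sums above cancel to first order, and with this centering they never appear.
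What is left in each coordinate, apart from products of two small errors, is the difference between the realized covariance and the quadratic covariation of two scalar processes.
The tail bound that controls the local covariance matrices therefore controls the integrated error too, and the rest of the proof is deterministic.
The estimator is unchanged, the assumptions are weaker, and the rate is at least as good.
The argument also avoids a step of the original proof that can fail under weak sparsity (Remark \ref{rem-gap}).

The tools are familiar.
Comparing a spot estimator with a local average is an idea used by \citet{li2021} for volatility functionals in fixed dimension; see also the linearized estimator of \citet{mies2023}.
The algebra of debiasing comes from \citet{zhang2014}, \citet{vandegeer2014}, and \citet{javanmard2014}, and the product form of the remainders is an instance of the mixed bias property \citep{rotnitzky2021}.
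We prove every estimate that we use, assuming only basic stochastic calculus.

Section \ref{SEC-2} describes the model.
Section \ref{SEC-3} recalls the estimator, states the results, and compares them with the original ones.
Section \ref{SEC-4} concludes, and Appendix \ref{SEC-proof} contains the proofs.
The proof of the main result occupies Appendices \ref{SEC-lemmas} and \ref{SEC-main}.

\section{The model set-up}\label{SEC-2}

We work in the model of \citet{kos}.
On a filtered probability space with filtration $(\FF_t)_{0\le t\le1}$, a scalar response $Y$, a $p$-dimensional covariate $\bX$, and a $p$-dimensional coefficient $\bbeta$ satisfy
\begin{equation}\label{model}
\begin{aligned}
dY_t&=\bbeta_t^{\top}d\bX_t+dZ_t, & d\bX_t&=\bmu_t\,dt+\bsigma_t\,d\bB_t,\\
dZ_t&=\nu_t\,dW_t, & d\bbeta_t&=\bmu_{\beta,t}\,dt+\bnu_{\beta,t}\,d\bW^{\beta}_t .
\end{aligned}
\end{equation}
All integrands are predictable, and $\bB$, $W$, and $\bW^\beta$ are standard $(\FF_t)$-Brownian motions.
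The first two are independent, while the third may depend on them in any way.
Put $\bSigma_t=\bsigma_t\bsigma_t^{\top}$ and $\bOmega_t=\bSigma_t^{-1}=(\omega_{jlt})_{j,l\le p}$.
The quadratic covariations are
\begin{equation}\label{covariation}
d[\bX,\bX]_t=\bSigma_t\,dt \quad\text{and}\quad d[\bX,Y]_t=\bSigma_t\bbeta_t\,dt .
\end{equation}
The target is $I\beta=\int_0^1\bbeta_t\,dt$.
For some $\delta\in[0,1)$ and $s_p\ge1$, and with the convention $0^0=0$, the coefficient is weakly sparse:
\begin{equation}\label{sparsity}
\sup_{0\le t\le1}\sum_{j=1}^p|\beta_{jt}|^{\delta}\le s_p \quad\text{and}\quad \sum_{j=1}^p|I\beta_j|^{\delta}\le s_p \quad\text{a.s.}
\end{equation}
The positions of the large coordinates may be random and may change with $t$.

\section{High-dimensional high-frequency regression}\label{SEC-3}

\subsection{Estimation procedure}

For a matrix or a column vector, $\|\cdot\|_{\max}$ is the largest absolute entry and $\|\cdot\|_1$ is the largest absolute column sum.
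We repeatedly use
\[
\|\bA\bv\|_{\max}\le\|\bA\|_{\max}\|\bv\|_1 \quad\text{and}\quad \|\bA^{\top}\bD\|_{\max}\le\|\bA\|_1\|\bD\|_{\max}.
\]
The letter $C$ stands for a constant that does not depend on $n$, $p$, the window length, or the sparsity levels, and that need not be the same in different places.

Let $\Delta_n=1/n$ and $\Delta_l^nU=U_{l\Delta_n}-U_{(l-1)\Delta_n}$.
Given a positive integer $k_n$, window $i$ is the interval $[i\Delta_n,(i+k_n)\Delta_n]$, where $0\le i\le n-k_n$.
Its realized covariances are
\[
\bS_i=\frac{1}{k_n\Delta_n}\sum_{l=i+1}^{i+k_n}\Delta_l^n\bX\,\Delta_l^n\bX^{\top}
\quad\text{and}\quad
\by_i=\frac{1}{k_n\Delta_n}\sum_{l=i+1}^{i+k_n}\Delta_l^n\bX\,\Delta_l^nY .
\]
The local Dantzig selector and the columns of the local CLIME estimator $\hat\bOmega_i=(\hat\bomega_{i,1},\ldots,\hat\bomega_{i,p})$ are any solutions of
\begin{align}
\hat\bbeta_i&\in\arg\min\{\|\bv\|_1:\ \|\bS_i\bv-\by_i\|_{\max}\le\lambda_n\},\label{Dantzig}\\
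\hat\bomega_{i,j}&\in\arg\min\{\|\bv\|_1:\ \|\bS_i\bv-\be_j\|_{\max}\le\tau_n\},\label{CLIME}
\end{align}
where $\be_j$ is the $j$th unit vector.
This is the columnwise form of CLIME, as in \citet[Lemma 1]{cai2011} and \citet[Appendix A]{kos}.
If a program is infeasible, we set its solution to zero.
The debiased local estimator and its integral are
\[
\tilde\bbeta_i=\hat\bbeta_i+\hat\bOmega_i^{\top}(\by_i-\bS_i\hat\bbeta_i)
\quad\text{and}\quad
\hat{I\beta}=k_n\Delta_n\sum_{i\in\II}\tilde\bbeta_i ,
\]
where $\II=\{0,k_n,\ldots,(\lfloor n/k_n\rfloor-1)k_n\}$ indexes consecutive nonoverlapping windows.
Finally, given a level $h_n$ and a function $s(\cdot)$ with $|s(x)-x|\le h_n$, the TED estimator $\tilde{I\beta}$ has coordinates
\[
\tilde{I\beta}_j=s(\hat{I\beta}_j)\,\mathbf{1}\bigl(|\hat{I\beta}_j|\ge h_n\bigr).
\]

\subsection{Asymptotic results}

The local and integrated error levels are
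\[
\epsilon_n=\sqrt{\log p}\,\bigl(\sqrt{k_n\Delta_n}+k_n^{-1/2}\bigr)
\quad\text{and}\quad
r_n=(s_p\epsilon_n)^{2-\delta}+s_ps_{\omega,p}\,\epsilon_n^{2-q},
\]
where $s_{\omega,p}$ and $q$ come from the following conditions.

\begin{assumption}\label{assumption1}
Conditions (a)--(c) hold almost surely for all $t,u\in[0,1]$.
\begin{itemize}
\item[(a)] $\|\bSigma_t-\bSigma_u\|_{\max}\le C|t-u|^{1/2}$.
\item[(b)] The entries of $\bmu_t$, $\bmu_{\beta,t}$, $\bbeta_t$, $\nu_t$, $\bSigma_t$, and $\bnu_{\beta,t}\bnu_{\beta,t}^{\top}$ are at most $C$ in absolute value, and $\|\bOmega_t\|_1\le C$.
\item[(c)] $\max_j\sum_{l=1}^p|\omega_{jlt}|^q\le s_{\omega,p}$, where $q\in[0,1)$.
\item[(d)] $p\ge\max(3,n^{c_1})$ for a constant $c_1>0$, and $\epsilon_n\le1$.
\end{itemize}
\end{assumption}

\begin{remark}
Conditions (a), (b), and (c) are parts (a), (b), and (e) of Assumption 1 in \citet{kos}.
Their part (d) includes $p\ge n^{c_1}$ and $\log p=O(n^{1/8})$, and they take $k_n\asymp n^c$ with $c\in(1/4,1/2]$.
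Hence our condition (d) holds in their setting for large $n$.
Their part (c), which requires the drift and the volatility of $\bbeta_t$ to be sparse, is not assumed here.
Nor do we restrict the growth of $s_p$ and $s_{\omega,p}$.
\end{remark}

We begin with the local rates, which are Theorems 1 and 2 of \citet{kos}.

\begin{theorem}\label{Thm1}
Let Assumption \ref{assumption1} hold and fix $a>0$.
Take $\lambda_n=C_\lambda s_p\epsilon_n$ and $\tau_n=C_\tau\epsilon_n$, where the constants $C_\lambda$ and $C_\tau$ are sufficiently large.
With probability greater than $1-p^{-a}$, every window $i$ satisfies
\begin{align*}
\|\hat\bbeta_i-\bbeta_{i\Delta_n}\|_{\max}&\le C\lambda_n, & \|\hat\bbeta_i-\bbeta_{i\Delta_n}\|_1&\le Cs_p\lambda_n^{1-\delta},\\
\|\hat\bOmega_i-\bOmega_{i\Delta_n}\|_{\max}&\le C\tau_n, & \|\hat\bOmega_i-\bOmega_{i\Delta_n}\|_1&\le Cs_{\omega,p}\tau_n^{1-q}.
\end{align*}
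\end{theorem}

The next theorem is the main result.

\begin{theorem}\label{Thm2}
In the setting of Theorem \ref{Thm1}, there is a constant $C_0$ such that, for any $h_n\ge2C_0r_n$, with probability greater than $1-p^{-a}$,
\[
\|\hat{I\beta}-I\beta\|_{\max}\le C_0r_n
\quad\text{and}\quad
\|\tilde{I\beta}-I\beta\|_1\le3s_ph_n^{1-\delta}.
\]
\end{theorem}

\begin{remark}
Theorems 3 and 4 of \citet{kos} take $k_n\asymp n^{1/2}$ and $h_n=C_hb_n$ with a suitable constant $C_h$, and bound the two errors by $Cb_n$ and $Cs_pb_n^{1-\delta}$, where
\[
b_n=s_p^{2-\delta}\Bigl(\frac{\log p}{n^{1/2}}\Bigr)^{(2-\delta)/2}+s_ps_{\omega,p}\Bigl(\frac{\log p}{n^{1/2}}\Bigr)^{(2-q)/2}+\frac{s_p(\log p)^{3/2}}{n^{1/2}} .
\]
For this window length, $\epsilon_n^2\asymp n^{-1/2}\log p$, so $r_n$ has the order of the first two terms of $b_n$.
Theorem \ref{Thm2} therefore gives both bounds and shows that the third term can be dropped.
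That term is the largest one when, for example, $\delta=q=0$ and $s_p+s_{\omega,p}=o(\sqrt{\log p})$.
\end{remark}

Theorem 3 of \citet{kos} also contains an expansion of $\tilde\bbeta_i$ around the left end of the window.
Our proof of Theorem \ref{Thm2} does not use it, but we recover it for completeness.
The extra condition below follows from parts (b) and (c) of their Assumption 1.

\begin{theorem}\label{Thm3}
In the setting of Theorem \ref{Thm1}, suppose also that $\sup_t\|\bmu_{\beta,t}\|_1\le Cs_p$ a.s., and put
$\mathcal{A}_i=\int_{i\Delta_n}^{(i+k_n)\Delta_n}\bSigma_t\int_{i\Delta_n}^t\bnu_{\beta,u}\,d\bW_u^\beta\,dt$.
With probability greater than $1-p^{-a}$, every window $i$ satisfies
\[
\Bigl\|\tilde\bbeta_i-\bbeta_{i\Delta_n}-\frac{1}{k_n\Delta_n}\bOmega_{i\Delta_n}\Bigl(\sum_{l=i+1}^{i+k_n}\Delta_l^n\bX\,\Delta_l^nZ+\mathcal{A}_i\Bigr)\Bigr\|_{\max}\le Cr_n .
\]
\end{theorem}

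\begin{remark}\label{rem-gap}
The original proof of the local Dantzig rate uses that, with high probability,
\begin{equation}\label{modulus}
\|\bbeta_t-\bbeta_{i\Delta_n}\|_1\le Cs_p\sqrt{k_n\Delta_n\log p}\quad\text{throughout window } i .
\end{equation}
This is true for $\delta=0$, but for $\delta>0$ it does not follow from the assumptions made there.
Take $p=n$, $s_p=\log p$, $T=k_n\Delta_n\asymp n^{-1/2}$, and $m=\lfloor T^{-\delta/2}\rfloor$.
Start all coordinates of $\bbeta$ at zero.
For $j\le m$, let coordinate $j$ move only during $[(j-1)T/m,jT/m]$, as a standard Brownian motion stopped at $\pm\sqrt{T/m}$, and keep the other coordinates at zero.
Condition \eqref{sparsity} holds because $mT^{\delta/2}\le1$.
The drift vanishes and only one coordinate moves at a time, so the drift and volatility are sparse as well.
By the law of large numbers, however, $\|\bbeta_T-\bbeta_0\|_1/\sqrt{mT}$ converges in probability to a positive constant.
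Since $m$ grows like a power of $n$, \eqref{modulus} fails.
Our proof needs only the coordinatewise modulus of continuity, so the original theorems hold as stated.
\end{remark}

\subsection{Extension to jump diffusion processes}

Now suppose that we observe $Y_t+\int_0^tJ_{0u}\,d\Lambda_{0u}$ and $X_{jt}+\int_0^tJ_{ju}\,d\Lambda_{ju}$, $j\le p$, with $Y$ and $\bX$ as in \eqref{model} and arbitrary jump sizes.
Here $\Lambda_0$ is a Poisson process and $(\Lambda_1,\ldots,\Lambda_p)$ is a $p$-dimensional Poisson process.
Their intensities are bounded, and they are independent of $(\bsigma,\bbeta)$.
As in \citet{kos}, an observed increment is replaced by zero if its absolute value exceeds a truncation level.
The level is of exact order $s_pn^{-\varrho}\sqrt{\log p}$ for the response and, uniformly in $j$, of exact order $n^{-\varrho}\sqrt{\log p}$ for the $j$th covariate, where $\varrho\in[15/32,1/2)$.
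The following result contains their Theorem 5.

\begin{theorem}\label{Thm4}
Suppose that $k_n\asymp n^{1/2}$ and $\log p\le Cn^{1/8}$.
For large $n$, Theorems \ref{Thm1} and \ref{Thm2} also hold for the estimators computed from the truncated increments.
\end{theorem}

\section{Conclusion}\label{SEC-4}

In this paper, we derived the convergence rate of the TED estimator by treating each local regression as an estimator of the window average of the coefficient.
The debiasing step then accounts for the movement of the coefficient in the same way that it accounts for the regularization error, and a single realized covariance carries the first-order error.
The diffusion structure of the coefficient enters the proof of Theorem \ref{Thm2} only through the last bound in \eqref{local}.
Hence the theorem also holds for any continuous adapted bounded coefficient that satisfies \eqref{sparsity} and obeys that bound with high probability.
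The second-order terms are not shown to be $o(n^{-1/2})$, so the argument does not settle the inference problem raised by \citet{kos}.

\appendix

\section{Proofs}\label{SEC-proof}

\subsection{Two elementary lemmas}\label{SEC-lemmas}

Say that a scalar process $U$ has \emph{size} $K$ if $dU_t=\alpha_t\,dt+dM_t$, where $\alpha$ is predictable, $M$ is a continuous martingale, $|\alpha_t|\le K$, and $d[M,M]_t\le K^2dt$.
The first lemma is a standard bound of Bernstein type; see \citet{fan2012}, \citet{kim2016}, and \citet{koike2019} for related versions.
It extends to other sizes by scaling.

\begin{lemma}\label{lem-tail}
Let $U$ and $V$ have size $1$, and let $0\le i<i+m\le n$ be integers, $p\ge3$, and $b\ge1$.
There is a constant $C$, depending only on $b$, such that each of the following holds with probability at least $1-2p^{-b}$:
\begin{itemize}
\item[(i)] $|U_t-U_{i\Delta_n}|\le C\sqrt{m\Delta_n\log p}$ for all $t\in[i\Delta_n,(i+m)\Delta_n]$;
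\item[(ii)] $\bigl|\sum_{l=i+1}^{i+m}(\Delta_l^nU\Delta_l^nV-\Delta_l^n[U,V])\bigr|\le C\Delta_n\sqrt{m\log p}$, provided that $m\ge\log p$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $x\ge1$ and $[u,u+T]\subset[0,1]$.
Apply the maximal inequality to the supermartingale $\exp\{\theta(M_t-M_u)-\theta^2(t-u)/2\}$ with $\theta=\pm\sqrt{2x/T}$.
As the drift contributes at most $T\le\sqrt{xT}$, we get
\begin{equation}\label{gauss}
P\Bigl(\sup_{u\le t\le u+T}|U_t-U_u|>3\sqrt{xT}\Bigm|\FF_u\Bigr)\le2e^{-x}.
\end{equation}
This proves (i).

For (ii), put $\zeta_l=n(\Delta_l^nU\Delta_l^nV-\Delta_l^n[U,V])$, and let $\E_l$ be expectation given $\FF_{(l-1)\Delta_n}$.
By \eqref{gauss} and $|\Delta_l^n[U,V]|\le\Delta_n$, the conditional probability of $|\zeta_l|>10x$ is at most $4e^{-x}$, so $\E_l(\zeta_l^2e^{|\zeta_l|/20})\le C$.
The product of the two martingale increments has the same conditional mean as $\Delta_l^n[U,V]$, and each of the three products that contain a drift has conditional absolute mean at most $\Delta_n^{3/2}$.
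Hence $|\E_l\zeta_l|\le3n^{-1/2}\le3m^{-1/2}$.
For $\theta=\pm\frac1{20}\sqrt{(\log p)/m}$, the inequality $e^z\le1+z+z^2e^{|z|}$ now gives
\[
\E_le^{\theta\zeta_l}\le1+3|\theta|m^{-1/2}+C\theta^2\le p^{C/m}.
\]
Successive conditioning yields $\E\exp(\theta\sum_l\zeta_l)\le p^C$.
By Markov's inequality, $|\sum_l\zeta_l|\le20(C+b)\sqrt{m\log p}$ except with probability $2p^{-b}$.
\end{proof}

The second lemma is a coordinatewise form of the cone argument for $\ell_1$ minimization \citep{candes2007}.
It takes the place of the truncation argument in \citet{cai2011} and \citet{kos}.

\begin{lemma}\label{lem-l1}
Let $\gamma\in[0,1)$. If $\|\bx\|_1\le\|\bz\|_1$, then $\|\bx-\bz\|_1\le2\|\bx-\bz\|_{\max}^{1-\gamma}\sum_j|z_j|^\gamma$.
\end{lemma}

\begin{proof}
By the triangle inequality, $|x_j-z_j|+|z_j|-|x_j|\le2\min(|x_j-z_j|,|z_j|)$, which is at most $2\|\bx-\bz\|_{\max}^{1-\gamma}|z_j|^\gamma$.
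Sum over $j$.
\end{proof}

\subsection{Proofs of Theorems \ref{Thm1} and \ref{Thm2}}\label{SEC-main}

By \eqref{sparsity} and Assumption \ref{assumption1}(b) and (d),
\begin{equation}\label{facts}
\|\bbeta_t\|_1\le Cs_p,\qquad \log p\le k_n\le n,\qquad k_n\Delta_n+\sqrt{(\log p)/n}\le\epsilon_n^2,\qquad s_p\epsilon_n^2\le r_n .
\end{equation}
Within window $i$, we drop the index $i$ and let $t$ range over the window.
The subscript $\circ$ denotes the value at the left end, and $\av{f_t}$ denotes the time average of $f_t$ over the window.
Put
\[
\bar\bbeta=\av{\bbeta_t}
\quad\text{and}\quad
\bxi_i=\bOmega_\circ\bigl\{\by-\bS\bbeta_\circ-\av{\bSigma_t(\bbeta_t-\bbeta_\circ)}\bigr\}.
\]
We first show that, with probability greater than $1-p^{-a}$, every window satisfies
\begin{equation}\label{local}
\sup_t\|\bS-\bSigma_t\|_{\max}\le C\epsilon_n,\qquad
\|\by-\av{\bSigma_t\bbeta_t}\|_{\max}\le Cs_p\epsilon_n,\qquad
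\sup_t\|\bbeta_t-\bbeta_\circ\|_{\max}\le C\epsilon_n,
\end{equation}
and that on the same event
\begin{equation}\label{global}
\Bigl\|k_n\Delta_n\sum_{i\in\II}\bxi_i\Bigr\|_{\max}\le Cs_p\epsilon_n^2 .
\end{equation}

If $\bv_t$ is predictable and $\|\bv_t\|_1\le K$, then $\int\bv_t^{\top}d\bX_t$ has size $CK$, because the entries of $\bmu_t$ and $\bSigma_t$ are bounded.
In particular, each $X_j$ has size $C$ and $Y$ has size $Cs_p$.
Each $\beta_j$ also has size $C$.
Thus \eqref{local} follows from Lemma \ref{lem-tail} with $m=k_n$, together with \eqref{covariation} and Assumption \ref{assumption1}(a).

For \eqref{global}, define continuous processes $U$ and $V_j$ by setting, on each of the consecutive windows $i\in\II$,
\[
dU_t=dY_t-\bbeta_{i\Delta_n}^{\top}d\bX_t
\quad\text{and}\quad
dV_{jt}=\be_j^{\top}\bOmega_{i\Delta_n}d\bX_t ,
\]
and keep them constant after the last window.
The integrands are predictable, so $U$ has size $Cs_p$ and $V_j$ has size $C$.
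Over window $i$, their realized covariance is $k_n\Delta_n\be_j^{\top}\bOmega_\circ(\by-\bS\bbeta_\circ)$, and their quadratic covariation is $k_n\Delta_n\be_j^{\top}\bOmega_\circ\av{\bSigma_t(\bbeta_t-\bbeta_\circ)}$.
The $j$th coordinate in \eqref{global} is therefore exactly the sum in Lemma \ref{lem-tail}(ii) for $U$ and $V_j$, with $m=|\II|k_n$.
It is at most $Cs_p\sqrt{(\log p)/n}\le Cs_p\epsilon_n^2$ in absolute value.

We have applied Lemma \ref{lem-tail} at most $4np^2\le4p^{2+1/c_1}$ times, so $b=a+5+1/c_1$ gives the stated probability.
The constants so far do not depend on $C_\lambda$ or $C_\tau$.
Both theorems now follow deterministically from \eqref{local} and \eqref{global}.

\begin{proof}[\textbf{Proof of Theorem \ref{Thm1}}]
We have
\[
\by-\bS\bar\bbeta=\bigl(\by-\av{\bSigma_t\bbeta_t}\bigr)+\av{(\bSigma_t-\bS)\bbeta_t}
\quad\text{and}\quad
\bI-\bOmega_\circ\bS=\bOmega_\circ(\bSigma_\circ-\bS).
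\]
By \eqref{local}, their max norms are at most $\lambda_n$ and $\tau_n$, respectively, once $C_\lambda$ and $C_\tau$ are large.
As $\bS$ and $\bOmega_\circ$ are symmetric, $\bar\bbeta$ is feasible for \eqref{Dantzig} and $\bomega_j=\bOmega_\circ\be_j$ is feasible for \eqref{CLIME}.
Hence $\|\hat\bbeta\|_1\le\|\bar\bbeta\|_1\le Cs_p$ and $\|\hat\bomega_j\|_1\le\|\bomega_j\|_1\le C$.

As in \citet{cai2011}, the identity $\bv=\bOmega_\circ\bS\bv+(\bI-\bOmega_\circ\bS)\bv$ gives $\|\bv\|_{\max}\le C\|\bS\bv\|_{\max}+\tau_n\|\bv\|_1$.
Applied to the difference of two feasible points, this yields
\[
\|\hat\bbeta-\bar\bbeta\|_{\max}\le C\lambda_n
\quad\text{and}\quad
\|\hat\bomega_j-\bomega_j\|_{\max}\le C\tau_n .
\]
With the last bound in \eqref{local}, this proves both max norm claims.
Lemma \ref{lem-l1} with $\bz=\bomega_j$ proves the $\ell_1$ claim for $\hat\bOmega$.

Finally, let $\bbeta^*$ be a value of the continuous path $\bbeta_t$ with the largest $\ell_1$ norm in the window.
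Then $\|\hat\bbeta\|_1\le\|\bar\bbeta\|_1\le\|\bbeta^*\|_1$ and $\|\bbeta_t\|_1\le\|\bbeta^*\|_1$.
Moreover, $\hat\bbeta$ and every $\bbeta_t$ lie within $C\lambda_n$ of $\bbeta^*$ in the max norm.
By Lemma \ref{lem-l1} with $\bz=\bbeta^*$, they lie within $Cs_p\lambda_n^{1-\delta}$ of $\bbeta^*$ in the $\ell_1$ norm.
Therefore
\begin{equation}\label{l1}
\|\hat\bbeta-\bbeta_\circ\|_1+\sup_t\|\bbeta_t-\bbeta_\circ\|_1\le Cs_p\lambda_n^{1-\delta},
\end{equation}
which includes the remaining claim.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{Thm2}}]
The debiased estimator and the window average satisfy the parallel identities
\begin{align}
\tilde\bbeta-\bbeta_\circ&=\bOmega_\circ(\by-\bS\bbeta_\circ)+(\bI-\bOmega_\circ\bS)(\hat\bbeta-\bbeta_\circ)+(\hat\bOmega-\bOmega_\circ)^{\top}(\by-\bS\hat\bbeta),\label{id1}\\
\bar\bbeta-\bbeta_\circ&=\bOmega_\circ\av{\bSigma_t(\bbeta_t-\bbeta_\circ)}+\av{(\bI-\bOmega_\circ\bSigma_t)(\bbeta_t-\bbeta_\circ)}.\label{id2}
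\end{align}
The matrices $\bI-\bOmega_\circ\bS$ and $\bI-\bOmega_\circ\bSigma_t=\bOmega_\circ(\bSigma_\circ-\bSigma_t)$ have max norm at most $C\epsilon_n$.
By \eqref{l1}, the second term on each right side thus has max norm at most $C\epsilon_ns_p\lambda_n^{1-\delta}\le Cr_n$.
By Theorem \ref{Thm1} and the constraint in \eqref{Dantzig}, the last term of \eqref{id1} has max norm at most $Cs_{\omega,p}\tau_n^{1-q}\lambda_n\le Cr_n$.
Subtracting \eqref{id2} from \eqref{id1}, we obtain
\[
\|\tilde\bbeta_i-\bar\bbeta_i-\bxi_i\|_{\max}\le Cr_n .
\]
Multiply by $k_n\Delta_n$ and sum over $i\in\II$.
The sum $k_n\Delta_n\sum_{i\in\II}\bar\bbeta_i$ is the integral of $\bbeta_t$ over all of $[0,1]$ except a final interval shorter than $k_n\Delta_n$.
Hence \eqref{global} and \eqref{facts} give
\[
\|\hat{I\beta}-I\beta\|_{\max}\le C(r_n+s_p\epsilon_n^2+k_n\Delta_n)\le C_0r_n\le h_n/2 .
\]

The thresholding step is the usual one \citep{bickel2008,rothman2009}.
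Thresholding moves each coordinate by at most $h_n$, so $|\tilde{I\beta}_j-I\beta_j|\le3h_n/2$.
If $|I\beta_j|<h_n/2$, then $\tilde{I\beta}_j=0$.
In all cases,
\[
|\tilde{I\beta}_j-I\beta_j|\le3\min(|I\beta_j|,h_n)\le3|I\beta_j|^{\delta}h_n^{1-\delta}.
\]
Summing over $j$ and using \eqref{sparsity} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{Thm3}}

Here and in the next subsection, we intersect the event of Appendix \ref{SEC-main} with polynomially many (in $p$) further events.
Each fails with probability at most $2p^{-b}$, and we take $b$ large enough for the total to stay below $p^{-a}$.

\begin{proof}[\textbf{Proof of Theorem \ref{Thm3}}]
By \eqref{id1} and the bounds after it, $\tilde\bbeta-\bbeta_\circ$ is within $Cr_n$ of $\bOmega_\circ(\by-\bS\bbeta_\circ)$ in the max norm.
With $G_t=\int_{i\Delta_n}^t(\bbeta_u-\bbeta_\circ)^{\top}d\bX_u$ and sums taken over the window,
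\[
k_n\Delta_n(\by-\bS\bbeta_\circ)=\sum_l\Delta_l^n\bX\,\Delta_l^nZ+\sum_l\Delta_l^n\bX\,\Delta_l^nG .
\]
Stop $G$ when $\|\bbeta_t-\bbeta_\circ\|_1$ first exceeds the right side of \eqref{l1}.
The stopped process has size $Cs_p\lambda_n^{1-\delta}$, and on our event it agrees with $G$ throughout the window.
Lemma \ref{lem-tail}(ii) then gives
\[
\Bigl\|\frac1{k_n\Delta_n}\sum_l\Delta_l^n\bX\,\Delta_l^nG-\av{\bSigma_t(\bbeta_t-\bbeta_\circ)}\Bigr\|_{\max}\le C\epsilon_ns_p\lambda_n^{1-\delta}\le Cr_n .
\]
The average here differs from $\mathcal{A}_i/(k_n\Delta_n)$ by $\av{\bSigma_t\int_{i\Delta_n}^t\bmu_{\beta,u}\,du}$, whose max norm is at most $Cs_pk_n\Delta_n\le Cr_n$.
Since $\|\bOmega_\circ\|_1\le C$, the result follows.
\end{proof}

\subsection{Proof of Theorem \ref{Thm4}}

\begin{proof}[\textbf{Proof of Theorem \ref{Thm4}}]
It suffices to verify \eqref{local} and \eqref{global} for the realized covariances $\bS'$ and $\by'$ of the truncated increments.
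We count jumps as \citet{kos} do.
By Lemma \ref{lem-tail}(i) with $m=1$, we may assume for large $n$ that no increment of $\bX$ or $Y$ exceeds its truncation level.
A truncated increment and its continuous counterpart are then both bounded by that level, and they coincide unless the coordinate jumps.
Let $N_{ij}$ be the increment of $\Lambda_j$ over window $i$, and put $w_n=n^{-2\varrho}\log p$.
Then
\begin{equation}\label{jump}
k_n\Delta_n|S'_{jl}-S_{jl}|\le Cw_n(N_{ij}+N_{il})
\quad\text{and}\quad
k_n\Delta_n|y'_j-y_j|\le Cs_pw_n(N_{ij}+N_{i0}).
\end{equation}
The total number of jumps of each $\Lambda_j$ has a bounded exponential moment, so we may assume that it is at most $C\log p$.
Since $w_n\log p/(k_n\Delta_n)\le Cn^{-7/16}(\log p)^2\le C\epsilon_n$, the bounds in \eqref{local} persist.

By \eqref{jump}, the $j$th coordinate in \eqref{global} changes by at most
\[
Cs_pw_n\sum_{i\in\II}\Bigl(N_{i0}+\sum_{l=1}^pc_{il}N_{il}\Bigr),
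\]
where $c_{il}$ is $|\omega_{jl,i\Delta_n}|+|\beta_{l,i\Delta_n}|/s_p$, normalized so that $\sum_lc_{il}=1$.
Condition on $(\bsigma,\bbeta)$, which fixes these weights.
By convexity, the conditional mean of $\exp(\sum_lc_{il}N_{il})$ is at most $\max_l\E e^{N_{il}}\le e^{Ck_n\Delta_n}$.
The counts in different windows $i\in\II$ are independent, so $\E\exp(\sum_{i\in\II}\sum_lc_{il}N_{il})\le C$, and we may assume that this double sum is at most $C\log p$.
The change is therefore at most $Cs_pw_n\log p\le Cs_p\epsilon_n^2$, and \eqref{global} persists as well.
\end{proof}

\end{document}
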